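\documentclass{article}
\usepackage{amsmath, amsthm, amssymb, bm, booktabs, fullpage}
\usepackage{hyperref}
\usepackage{cleveref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\RF}{\mathcal{R}^{\mathrm{F}}}
\newcommand{\RI}{\mathcal{R}^{\mathrm{I}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{When Linear Baselines Invert Nonlinear Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

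\begin{abstract}
Optimal linear encoder-decoders sometimes solve nonlinear inverse problems well, and it is tempting to conclude that the process is nearly linear. We show that near-linearity is not needed. For Gaussian data of rank $k$ in random position in $\R^n$, the optimal affine inverse map asymptotically inverts \emph{every} bi-Lipschitz forward process, provided $k$ is large but below a power of $n$. The optimal affine forward map gains nothing from the same rank deficiency. We determine the power exactly. Over processes with condition number at most $\kappa$, the worst relative Bayes risk of the inverse map has order $\min\{1,\,1/k+k^{q+1}/n\}$ whenever $\kappa_q<\kappa<\kappa_{q+1}$, where $\kappa_0=1$, $\kappa_1=2$, $\kappa_2\approx2.683$, $\kappa_3\approx3.217,\dots$ are explicit algebraic numbers. The admissible rank therefore falls from $n$ to $n^{1/2}$ as the condition number crosses $2$, then to $n^{1/3}$, and so on. Earlier guarantees of this type treat nonlinearities that act on each coordinate separately. Ours allow arbitrary coupling.
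\end{abstract}

\section{Introduction}\label{intro}
A baseline is most useful when one knows what its success means. DeLise, Loh, Patel, Teague, Arnold, and Chung \cite{delise} propose Bayes-optimal rank-constrained linear maps as baselines for forward modeling and inverse recovery, with particular attention to rank-deficient data. Their theory assumes a linear forward operator. In their last experiment, however, they apply the inverse formula to the nonlinear shallow water equations, and it beats a trained nonlinear network. They suggest that the simulated dynamics may be approximately linear.

This raises a question about the formula itself. \emph{Which nonlinear processes does the linear inverse baseline invert, and how rank-deficient must the data be?}

For data in random position, all well-conditioned processes qualify, however far from linear they are. The reason is an asymmetry between the two tasks. A forward map has to reproduce the nonlinear part of the observation. An inverse map only has to find $k$ linear functionals that follow the $k$ latent coordinates, and in high dimension it has room to avoid the rest. How much room it needs depends discontinuously on the condition number.

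\paragraph{Contributions.} We prove the following.
\begin{itemize}
\item The forward baseline has essentially the same risk on rank-$k$ data as on full-rank white data once $k$ is large (\Cref{th:fwd}).
\item For an arbitrary Lipschitz process, any one odd Hermite component yields an explicit rank-$r$ affine inverse. The error bound allows noise, does not depend on the output dimension, and holds for every latent distribution (\Cref{th:inv}).
\item We find the worst-case risk of the inverse baseline up to constant factors, for all $1\le k\le n$ and all condition numbers outside an explicit discrete set. The exponent of $k$ jumps at each critical value $\kappa_1,\kappa_2,\dots$ (\Cref{th:main}).
\end{itemize}

\Cref{background} reviews related work and \Cref{methods} fixes the model and tools. \Cref{theory} contains the results and their proofs. \Cref{examples} gives two examples, and \Cref{conclusion} discusses what remains open.

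\section{Background}\label{background}
We consider observations
\begin{equation}\label{eq:model}
Y=\F(X)+\mathcal{E},\qquad \F:\R^n\to\R^m .
\end{equation}
The best rank-constrained affine map between two random vectors is given by reduced-rank regression \cite{izenman}, and singular moments are handled by \cite{friedland,delise}. These formulas remain valid for nonlinear $\F$, but they do not indicate whether the resulting risk is small.

The closest results concern single-index models. In our notation these have $X=\W\z$ with a Gaussian matrix $\W\in\R^{n\times k}$ and a coordinatewise process $\F(\x)=(f(x_1),\dots,f(x_n))$. Brillinger \cite{brillinger} observed that linear regression recovers the direction of $\z$ when the first Hermite coefficient of $f$ is nonzero. Plan, Vershynin, and Yudovina \cite[Proposition 1.1]{pvy} give a squared error of order $k/n$, and Genzel and Stollenwerk \cite{genzel} give guarantees that are uniform in $\z$. When the coefficient vanishes, one turns to lifting \cite{thrampoulidis} or to higher Hermite degrees, which is the subject of the information exponent of Ben Arous, Gheissari, and Jagannath \cite{bgj}. Our encoder extends the partial-trace statistic used for this purpose by Damian, Pillaud-Vivien, Lee, and Bruna \cite{damian}, which comes from tensor PCA \cite{hopkins}. Coordinatewise models also underlie the theory of random features \cite{mei}. These analyses rely on the independence of the $n$ observations, which is lost for a general $\F$ such as a time-stepping scheme. In a different direction, Giannakis and Serpedin \cite{giannakis} showed that polynomial channels have exact linear equalizers under a rank condition.

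Several of our tools are borrowed. \Cref{lem:jacobian} adapts the polynomial argument behind Pisier's logarithmic bound on the $K$-convexity constant \cite{pisier}. \Cref{lem:critical} solves a linear program over Schoenberg's positive definite kernels \cite{schoenberg}, in the spirit of \cite{delsarte}. The hardest processes are random projections of a manifold \cite{baraniuk}. Similar Gaussian random fields have been studied as nonlinear encryption schemes \cite{fyodorov,bereyhi}. To our knowledge, neither a guarantee of this kind for general Lipschitz processes nor the dependence of the threshold on the condition number was known.

\section{Methods}\label{methods}
This section specifies the processes, the data, and the two risks, and collects the standard facts that we use. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

\subsection{Forward Processes and Rank-Deficient Data}
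We scale the observations so that $\F$ is $1$-Lipschitz.

\begin{definition}[Condition Number]
For $\kappa\ge1$, let $\mathcal{F}_n(\kappa)$ be the set of maps $\F:\R^n\to\R^m$, with $m$ arbitrary, such that
\[
\kappa^{-1}\|\x-\y\|\le\|\F(\x)-\F(\y)\|\le\|\x-\y\|\qquad\text{for all }\x,\y\in\R^n .
\]
\end{definition}

Rank deficiency cannot help if $\F$ is adapted to the span of the data, since any $k$-dimensional problem can be padded with unused coordinates. We therefore fix $\F$ first and place the data at random.

\begin{definition}[Factor Model]
Let $X=\W Z$, where $\W\in\R^{n\times k}$ has independent $\mathcal N(0,1)$ entries and $Z\in\R^k$ is independent of $\W$ with $\E\|Z\|^2=1$. The model is \emph{Gaussian} if $Z\sim\mathcal N(\mathbf 0,\mathbf I_k/k)$. The noise $\mathcal E$ is centered and independent of $(\W,Z)$, with covariance at most $\sigma^2\mathbf I_m$.
\end{definition}

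The matrix $\W$ is drawn once and defines the data distribution. In the Gaussian model this distribution is $\mathcal N(\mathbf 0,\W\W^\top/k)$, which has rank $k$ when $k\le n$.

\subsection{Bayes Risks of the Baselines}
Since $\E\|X\|^2=n$, we normalize the optimal forward and inverse risks as
\begin{align*}
\RF_r(\F)&=\frac1n\,\E_{\W}\min_{\rank(\A)\le r,\ \mathbf b}\E\big[\|\A X+\mathbf b-Y\|^2\,\big|\,\W\big],\\
\RI_r(\F)&=\frac1n\,\E_{\W}\min_{\rank(\A)\le r,\ \mathbf b}\E\big[\|\A Y+\mathbf b-X\|^2\,\big|\,\W\big].
\end{align*}
The zero map shows that $\RI_r\le1$. For $r\ge k$ the rank constraints are inactive. The inverse minimizer is
\[
\widehat\A=\big(\mathbf S_{XY}\mathbf K_Y^{\dagger\,\top}\big)_r\mathbf K_Y^\dagger ,
\]
where $\mathbf S_{XY}$ is the cross-covariance, $\mathbf K_Y\mathbf K_Y^\top$ is the covariance of $Y$, and $(\cdot)_r$ is the truncated singular value decomposition. This is the map of \cite[Theorem 5]{delise}, with the cross-moment substitution that those authors make for the shallow water equations. We use only its optimality.

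\subsection{Notation and Preliminaries}
Let $g$ be a standard Gaussian vector in $\R^n$. A square-integrable function $f$ with values in a Euclidean space has a Hermite expansion $f=\sum_{d\ge0}f_d$. We say that $f$ has \emph{pure degree} $d$ if $f=f_d$. The following facts are standard \cite{janson}.
\begin{itemize}
\item[(H1)] For $|t|\le1$ we have $\E f(t\x+\sqrt{1-t^2}\,g)=\sum_dt^df_d(\x)$. If $g,g'$ are standard and jointly Gaussian with cross-covariance $t\mathbf I_n$, then $\E\langle f_d(g),f_{d'}(g')\rangle=\delta_{dd'}\,t^d\,\E\|f_d(g)\|^2$.
\item[(H2)] If $f$ is locally Lipschitz with square-integrable Jacobian $\nabla f$, then $\nabla f_d=(\nabla f)_{d-1}$ and $\E\|\nabla f\|_{\mathrm F}^2=\sum_dd\,\E\|f_d\|^2$. In particular, the Poincar\'e inequality $\E\|f-\E f\|^2\le\E\|\nabla f\|_{\mathrm F}^2$ holds.
\item[(H3)] Hypercontractivity gives $(\E\|f_d\|^4)^{1/4}\le3^{d/2}(\E\|f_d\|^2)^{1/2}$.
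\item[(H4)] If $f$ has pure degree $j$ and $t^2+s^2=1$, then $f(t\x+s\y)=\sum_{i=0}^jt^{j-i}s^if^{(i)}(\x,\y)$. Here $f^{(i)}(\x,\cdot)$ has pure degree $i$ and does not depend on $t,s$. The extreme terms are $f^{(0)}(\x,\y)=f(\x)$ and $f^{(j)}(\x,\y)=f(\y)$.
\end{itemize}

\begin{definition}[Hermite Weights]
The weights of $\F$ are $w_d=\frac1n\E\|\F_d(g)\|^2$.
\end{definition}

For $1$-Lipschitz $\F$ we have $\|\nabla\F\|_{\mathrm F}^2\le n$, so (H2) gives
\begin{equation}\label{eq:budget}
\sum_{d\ge1}d\,w_d\le1 .
\end{equation}
The components $\F_j$ need not be Lipschitz, but their Jacobians are small on average.

\begin{lemma}[Jacobians of Hermite Components]\label{lem:jacobian}
Let $\F$ be $1$-Lipschitz, let $j\ge1$, and put $\Lambda_j=(\log en)^{4(j-1)}$. Then $(\E\|\nabla\F_j(g)\|^4)^{1/2}\le C\Lambda_j$, where $C$ depends only on $j$.
\end{lemma}

\begin{proof}
Let $\mathbf J=\nabla\F$, and give matrix-valued functions the norm $\|\mathbf M\|_*=(\E\|\mathbf M(g)\|^4)^{1/4}$. By (H3) applied to the Frobenius norm, $\|\mathbf J_d\|_*\le3^{d/2}\sqrt n$. Let $|t|\le1/4$. By (H1), the sum $\sum_dt^d\mathbf J_d$ is an average of matrices of norm at most $1$. For $d_0=\max\{j,\lceil\log_2n\rceil\}$, the terms with $d>d_0$ have total norm at most $2^{-d_0}\sqrt n\le1$. Hence the polynomial $\sum_{d\le d_0}t^d\mathbf J_d$ has norm at most $2$ on $[-1/4,1/4]$.

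By Markov's inequality for polynomials, which extends to normed spaces by duality, each differentiation multiplies this bound by at most $4d_0^2$. Differentiating $j-1$ times and setting $t=0$ gives $\|\nabla\F_j\|_*=\|\mathbf J_{j-1}\|_*\le2(4d_0^2)^{j-1}$.
\end{proof}

The lower bounds use the following embedding theorem.

\begin{theorem}[Gaussian Embedding \cite{gordon,liaw}]\label{th:gordon}
Let $T$ be a set of unit vectors in $\R^N$, and let $\omega(T)=\E\sup_{\mathbf v\in T}|\langle h,\mathbf v\rangle|$ with $h$ standard Gaussian. If $\G\in\R^{m\times N}$ has independent $\mathcal N(0,1)$ entries and $u\geq0$, then with probability at least $1-2e^{-u^2}$,
\[
\sup_{\mathbf v\in T}\big|\,\|\G\mathbf v\|-\sqrt m\,\big|\le C(\omega(T)+u),
\]
where $C$ is a universal constant.
\end{theorem}

\section{Theoretical Results}\label{theory}
We treat the forward problem first, then the inverse problem for a given process, and finally the worst case over $\mathcal F_n(\kappa)$.

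\subsection{Forward End-to-End Problem}
\paragraph{General Problem Formulation.} On full-rank white data, the noiseless forward baseline has risk
\[
\nu=\frac1n\min_{\A,\mathbf b}\E\|\A g+\mathbf b-\F(g)\|^2=\sum_{d\ge2}w_d .
\]
This number measures how nonlinear $\F$ is. Passing to rank-deficient data hardly changes it.

\begin{theorem}[Forward Baseline]\label{th:fwd}
Let $\F$ be $1$-Lipschitz. In the Gaussian factor model without noise,
\[
\Big|\sqrt{\RF_k(\F)}-\sqrt\nu\,\Big|\le\frac3{\sqrt k}.
\]
\end{theorem}

\begin{proof}
Write $Z=\rho U$, with $U$ uniform on the unit sphere and independent of $\rho=\|Z\|$. Then
\begin{equation}\label{eq:radial}
\E(\rho-1)^2\le\E(\rho^2-1)^2=2/k ,
\end{equation}
so $X$ is within $\sqrt{2n/k}$ in $L^2$ of the standard Gaussian vector $\W U$. The map $\F-\F_0-\F_1$ is $2$-Lipschitz. Using $\F_0+\F_1$ as the surrogate therefore gives $\sqrt{\RF_k}\le\sqrt\nu+2\sqrt{2/k}$.

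For the lower bound let $Y_0=\F(\W U)$. The functions $1,\sqrt kZ_1,\dots,\sqrt kZ_k$ are orthonormal. Given $\W$, the squared distance from $Y_0$ to the affine functions of $Z$ is thus
\[
\E_U\|Y_0\|^2-\|\E_UY_0\|^2-k(\E\rho)^2\|\E_U[Y_0U^\top]\|_{\mathrm F}^2 .
\]
Let $t=\langle U,U'\rangle$ for an independent copy $U'$. By (H1) and $\E\rho\le1$, the mean of this distance over $\W$ is at least $n\sum_dw_d(1-\E t^d-k\E t^{d+1})$. The terms $d=0,1$ vanish. Odd moments of $t$ are zero, $\E t^2=1/k$, and $\E t^4\le3/k^2$, so every other term is at least $w_d(1-3/k)$. As $\nu\le1/2$ by \eqref{eq:budget}, the triangle inequality gives $\sqrt{\RF_k}\ge\sqrt\nu-\sqrt{3/(2k)}-\sqrt{2/k}$.
\end{proof}

\subsection{Inverse End-to-End Problem}
\paragraph{General Problem Formulation.} The inverse risk has no such floor. One odd Hermite component is enough, and it need not be the linear one.

\begin{theorem}[Inverse Baseline]\label{th:inv}
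Let $\F$ be $1$-Lipschitz, and let $j=2p+1$ be an odd degree with $w_j>0$. Let $\Pj$ be an orthogonal projection on $\R^k$ of rank $r$, where $1\le r\le n$. There is a matrix $\A$ of rank at most $r$, depending only on $\F$, $j$, $\Pj$, and $\W$, such that with $\mathbf b=-\A\F(\mathbf 0)$, every $\z\in\R^k$ satisfies
\begin{multline}\label{eq:inv}
\frac1n\,\E\big\|\A(\F(\W\z)+\mathcal E)+\mathbf b-\W\z\big\|^2\\
\le\frac{C}{w_j^2}\left[\|\z-\Pj\z\|^2+(\|\z\|-1)^2+(\|\z\|^2+\sigma^2)\,\frac{r^{p+1}}n\Big(1+\frac{\Lambda_j}{\sqrt r}\Big)\right].
\end{multline}
The constant $C$ depends only on $j$. Averaging the right side over $\z=Z$ gives an upper bound for $\RI_r(\F)$.
\end{theorem}

The three terms have distinct meanings.
\begin{itemize}
\item The first is the cost of the bottleneck. For the best $\Pj$, its mean is the optimal linear autoencoding risk of $Z$.
\item The second is the cost of varying amplitude, since a linear map cannot undo an amplitude-dependent gain.
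\item The third shows that the remaining nonlinearity behaves like measurement noise of unit size.
\end{itemize}

\begin{proof}
Subtracting $\F(\mathbf 0)$, we may assume $\F(\mathbf 0)=\mathbf 0$. Let $U,U'$ be independent and uniform on the unit sphere of the range of $\Pj$. Put $\lambda=\E\langle U,U'\rangle^{j+1}$, so that $\lambda\ge r^{-(p+1)}$ by Jensen's inequality. Define $\A=\mathbf D\mathbf E$ through
\[
\mathbf B=\E_U\big[\F_j(\W U)\,U^\top\big],\qquad
\mathbf E=\frac{\mathbf B^\top}{nw_j\lambda},\qquad
\mathbf D=\W\Pj\,\mathbf 1_{\{\|\W\Pj\|\le3\sqrt n\}} .
\]

\emph{Step 1: splitting the encoded signal.} Write $\z=\rho\e$ with $\rho\geq0$ and $\|\e\|=1$. Set $\x=\W\e$ and $\mathbf v=\F(\rho\x)$, so that $\|\mathbf v\|\le\rho\|\x\|$. Decompose $U=t\e+U_\perp$ with $t=\langle U,\e\rangle$, and write $U_\perp=s\bm\omega$ with $s=\sqrt{1-t^2}$. The restriction of $\W$ to $\e^\perp$ is independent of $\x$. Given $\x$, the scalar function $f=\langle\mathbf v,\F_j(\cdot)\rangle$ has pure degree $j$. By (H4),
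\[
\mathbf B^\top\mathbf v=\E_U[f(\W U)\,U]=f(\x)\,\E[t^jU]+\bm\xi,\qquad
\bm\xi=\sum_{i=1}^j\E_U\big[t^{j-i}s^if^{(i)}(\x,\W\bm\omega)\,U\big],
\]
where the integrands in $\bm\xi$ are zero if $s=0$. By symmetry, $\E[t^jU]=\lambda\tilde\e$ with $\tilde\e=\|\Pj\e\|^{2p}\Pj\e$. With the gain $\gamma=f(\x)/(nw_j)$, we obtain
\begin{equation}\label{eq:split}
\mathbf E(\mathbf v+\mathcal E)-\Pj\z=\frac{\bm\xi+\mathbf B^\top\mathcal E}{nw_j\lambda}+(\gamma-1)\tilde\e+(\tilde\e-\Pj\z).
\end{equation}

\emph{Step 2: the fluctuation and the noise.} Let $\alpha_i=\E_g[f^{(i)}(\x,g)^2]$. By (H1),
\[
\E\big[\|\bm\xi\|^2\,\big|\,\x\big]=\sum_{i=1}^j\alpha_i\,\E\big[\langle U,U'\rangle\,(tt')^{j-i}\,\langle U_\perp,U'_\perp\rangle^i\big].
\]
Each of $t$, $t'$, $\langle U,U'\rangle$, and $\langle U_\perp,U_\perp'\rangle=\langle U,U'\rangle-tt'$ has $L^{2j}$ norm at most $C/\sqrt r$. By H\"older's inequality, the $i$-th expectation is at most $Cr^{-(2j+1-i)/2}$. This bound is $Cr^{-(p+1)}$ for $i=j$, and it is smaller by a factor of at least $\sqrt r$ for $i<j$.

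For the top coefficient, the Poincar\'e inequality applied to $\F$ itself gives
\[
\alpha_j=\E_g\langle\mathbf v,\F_j(g)\rangle^2\le\Var_g\langle\mathbf v,\F(g)\rangle\le\|\mathbf v\|^2 ,
\]
so $\E\alpha_j\le\rho^2n$. For the others, (H4) with $t=s=1/\sqrt2$ and the Poincar\'e inequality give
\[
2^{-j}\sum_{i=1}^j\alpha_i=\Var_gf\Big(\frac{\x+g}{\sqrt2}\Big)\le\rho^2\|\x\|^2\,\E_g\Big\|\nabla\F_j\Big(\frac{\x+g}{\sqrt2}\Big)\Big\|^2 .
\]
By the Cauchy--Schwarz inequality and \Cref{lem:jacobian}, the right side has mean at most $C\rho^2n\Lambda_j$. For the noise, (H1) gives $\E\|\mathbf B^\top\mathcal E\|^2\le\sigma^2\E\|\mathbf B\|_{\mathrm F}^2=\sigma^2nw_j\lambda$. Since $w_j\le1$,
\begin{equation}\label{eq:fluct}
\frac{\E\|\bm\xi+\mathbf B^\top\mathcal E\|^2}{(nw_j\lambda)^2}\le\frac{C(\rho^2+\sigma^2)}{w_j^2}\,\frac{r^{p+1}}n\Big(1+\frac{\Lambda_j}{\sqrt r}\Big).
\end{equation}

\emph{Step 3: the gain and the bottleneck.} We have $f(\x)=\langle\F(\rho\x),\F_j(\x)\rangle$ and $\E\langle\F(\x),\F_j(\x)\rangle=nw_j$. As $\|\F(\rho\x)-\F(\x)\|\le|\rho-1|\,\|\x\|$, it follows that $|\E\gamma-1|\le|\rho-1|/\sqrt{w_j}$. The Poincar\'e inequality in $\x$ and \Cref{lem:jacobian} give
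\[
\Var\langle\F(\rho\x),\F_j(\x)\rangle\le2\rho^2\,\E\big[\|\F_j(\x)\|^2+\|\x\|^2\|\nabla\F_j(\x)\|^2\big]\le C\rho^2n\Lambda_j .
\]
Therefore
\begin{equation}\label{eq:gain}
\E(\gamma-1)^2\le\frac C{w_j^2}\Big[(\rho-1)^2+\frac{\rho^2\Lambda_j}n\Big].
\end{equation}
Moreover, $\|\tilde\e\|\le1$ and $\|\tilde\e-\Pj\e\|\le p(1-\|\Pj\e\|^2)\le p\|\e-\Pj\e\|$. Since $\|\e-\z\|=|\rho-1|$,
\begin{equation}\label{eq:bottle}
\|\tilde\e-\Pj\z\|\le p\|\z-\Pj\z\|+(p+1)|\rho-1| .
\end{equation}
By \eqref{eq:split}--\eqref{eq:bottle}, the latent error $\E\|\mathbf E(\mathbf v+\mathcal E)-\Pj\z\|^2$ is bounded by the right side of \eqref{eq:inv}.

\emph{Step 4: decoding.} If $\|\W\Pj\|\le3\sqrt n$, the final error has norm at most
\[
3\sqrt n\,\|\mathbf E(\mathbf v+\mathcal E)-\Pj\z\|+\|\W(\z-\Pj\z)\| ,
\]
and $\E\|\W(\z-\Pj\z)\|^2=n\|\z-\Pj\z\|^2$. Otherwise the error is $-\W\z$. This case has probability at most $e^{-n/2}$, by the standard tail bound for the norm of an $n\times r$ Gaussian matrix. It contributes at most $\sqrt3\rho^2e^{-n/4}\le C\rho^2/n$ to the left side of \eqref{eq:inv}.
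\end{proof}

\paragraph{Special Cases.} The theorem contains the classical single-index rate and does not require injectivity.

\begin{remark}[Coordinatewise Processes]
If $\F$ applies a scalar function with first Hermite coefficient $\mu\ne0$ to each coordinate, then $j=1$ and $r=k$ give $\mathbf E=\W^\top/(n\mu)$. This is the estimator of \cite{pvy} up to scale, and for $\|\z\|=1$ we recover its rate $k/n$.
\end{remark}

\begin{remark}[Non-Injective Processes]
Suppose only that the odd part of $\F$ has weight $\sum_{d\text{ odd}}w_d\ge\eta>0$. By \eqref{eq:budget}, degrees above $2/\eta$ carry weight at most $\eta/2$, so some odd $j\le2/\eta$ has $w_j\ge\eta^2/4$. In the Gaussian model with bounded $\sigma$, it follows that $\RI_k\to0$ if $k\to\infty$ and $k\le n^{c(\eta)}$. Some odd part is necessary, since an even $\F$ makes $Y$ uncorrelated with $X$.
\end{remark}

\subsection{Worst-Case Risk and the Condition Number}
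\paragraph{General Problem Formulation.} We now ask how large the inverse risk can be when only the condition number is known.

\begin{definition}[Critical Condition Numbers]
Set $\kappa_0=1$. For $q\ge1$, let $s_q$ be the root in $(0,1)$ of
\begin{equation}\label{eq:root}
1-s^2=\frac{2(1+s^{2q+1})}{2q+1},\qquad\text{and set}\qquad\kappa_q=\sqrt{\frac2{1-s_q}} .
\end{equation}
\end{definition}

The left side of the equation decreases from $1$ to $0$, while the right side starts below $1$, increases in $s$, and decreases in $q$. The root therefore exists, is unique, and increases strictly to $1$. Hence $\kappa_q$ increases strictly to infinity. For $q=1$ we find $s_1=1/2$ and $\kappa_1=2$.

\begin{theorem}[Worst-Case Inverse Risk]\label{th:main}
Consider the Gaussian factor model with $1\le k\le n$, and let $q\ge0$ be an integer. The constants $c,C>0$ below depend only on $\kappa$ and $q$.
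\begin{enumerate}
\item[(i)] If $\kappa<\kappa_{q+1}$ and $\sigma\le1$, then every $\F\in\mathcal F_n(\kappa)$ satisfies
\[
\RI_k(\F)\le C\min\Big\{1,\ \frac1k+\frac{k^{q+1}}n\Big\}.
\]
\item[(ii)] If $\kappa>\kappa_q$, then some $\F\in\mathcal F_n(\kappa)$ with $m\le Cn$ satisfies, even without noise,
\[
\RI_k(\F)\ge c\min\Big\{1,\ \frac1k+\frac{k^{q+1}}n\Big\}.
\]
If also $k^{q+2}\ge n$, then some $\F\in\mathcal F_n(\kappa)$ with $m\le Cn$ satisfies
\begin{equation}\label{eq:failure}
\RI_k(\F)\ge\Big(1-\frac Cn\Big)\frac{k^{q+1}}{k^{q+1}+Cn}.
\end{equation}
\end{enumerate}
\end{theorem}

For $\kappa_q<\kappa<\kappa_{q+1}$ the two bounds match, and \Cref{tab:steps} lists the first cases. Well above the threshold the failure is complete. By \eqref{eq:failure}, if $k^{q+1}/n\to\infty$, the best affine map is asymptotically no better than the zero map, although a $\kappa$-Lipschitz nonlinear map recovers $X$ exactly.

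\begin{table}[ht]
\centering
\caption{The first four regimes of \Cref{th:main}. Decimal endpoints are rounded.}\label{tab:steps}
\begin{tabular}{ccc}
\toprule
Condition number & Order of the worst risk (capped at $1$) & Vanishing risk for every process\\
\midrule
$1<\kappa<2$ & $1/k+k/n$ & $1\ll k\ll n$\\
$2<\kappa<2.683$ & $1/k+k^2/n$ & $1\ll k\ll n^{1/2}$\\
$2.683<\kappa<3.217$ & $1/k+k^3/n$ & $1\ll k\ll n^{1/3}$\\
$3.217<\kappa<3.672$ & $1/k+k^4/n$ & $1\ll k\ll n^{1/4}$\\
\bottomrule
\end{tabular}
\end{table}

The proof rests on the polynomials
\[
h_d(t)=\frac{1-t^d}{d(1-t)}=\int_0^1(1-u+ut)^{d-1}\,du,\qquad d\ge1,
\]
which take values in $[0,1]$ on $[-1,1]$. The value $h_d(t)$ compares the squared stretching by a component of degree $d$ at correlation $t$ with its squared infinitesimal stretching. The two parts of the next lemma yield the two parts of the theorem.

\begin{lemma}[Extremal Weights]\label{lem:critical}
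Let $q\ge1$ and $j=2q+1$.
\begin{enumerate}
\item[(a)] We have $h_d(-s_q)\le\kappa_q^{-2}$ for all even $d\ge2$ and all odd $d\ge j$, with equality for $d=2$ and $d=j$.
\item[(b)] There is $\theta\in[0,1)$ such that $\theta h_2+(1-\theta)h_j\ge\kappa_q^{-2}$ on $[-1,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $s=s_q$. For even $d$ we have $1-s^d\le\frac d2(1-s^2)$, so $h_d(-s)\le(1-s)/2=\kappa_q^{-2}$, with equality for $d=2$. For odd $d$, the value $h_d(-s)=(1+s^d)/(d(1+s))$ decreases in $d$, and it equals $(1-s)/2$ at $d=j$ by \eqref{eq:root}. This proves (a).

Bernoulli's inequality and \eqref{eq:root} give $s^{2q}\ge1-q(1-s^2)=\frac12(1-s^2)-s^{2q+1}$, and hence $s^{2q}\ge(1-s)/2$. Consequently
\[
h_j'(-s)=\frac{h_j(-s)-s^{2q}}{1+s}\le0 .
\]
Since $h_2'=1/2$, some $\theta\in[0,1)$ makes $-s$ a critical point of $\theta h_2+(1-\theta)h_j$. This function is convex by the integral formula, because $j-1$ is even. Its minimum is thus its value at $-s$, which is $\kappa_q^{-2}$.
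\end{proof}

\begin{proof}[Proof of \Cref{th:main}(i)]
Let $g,g'$ have cross-covariance $t\mathbf I_n$ with $t=-s_{q+1}$. The lower Lipschitz bound, (H1), \Cref{lem:critical}(a), and \eqref{eq:budget} give
\[
\kappa^{-2}\le\frac{\E\|\F(g)-\F(g')\|^2}{\E\|g-g'\|^2}=\sum_{d\ge1}d\,w_d\,h_d(t)\le\kappa_{q+1}^{-2}+\sum_{p=0}^q(2p+1)\,w_{2p+1}.
\]
Some odd $j\le2q+1$ therefore has $w_j\ge(\kappa^{-2}-\kappa_{q+1}^{-2})/(q+1)^2$. Put $\Lambda=\Lambda_{2q+1}$. \Cref{th:inv} with $\Pj=\mathbf I_k$, together with \eqref{eq:radial}, yields
\[
\RI_k(\F)\le C\Big(\frac1k+\frac{k^{q+1}}n+\frac{\Lambda k^{q+1/2}}n\Big).
\]
If $k\ge\Lambda^2$, the third term is at most the second. Otherwise $\Lambda k^{q+3/2}\le\Lambda^{2q+4}\le Cn$, and the third term is at most $C/k$. Finally, $\RI_k\le1$.
\end{proof}

\begin{proof}[Proof of \Cref{th:main}(ii)]
Independent noise only increases the risk of an affine map, so we take $\mathcal E=\mathbf 0$. Write $\hat\x=\x/\|\x\|$ and $Z=\rho U$ as before. All maps below send $\mathbf 0$ to $\mathbf 0$. We repeatedly use the identity
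\begin{equation}\label{eq:polar}
\|\x-\y\|^2=(\|\x\|-\|\y\|)^2+2\|\x\|\|\y\|(1-t),\qquad t=\langle\hat\x,\hat\y\rangle .
\end{equation}
Step 1 produces the term $1/k$. Steps 2--5 prove \eqref{eq:failure}.

\emph{Step 1: an amplitude-dependent gain.} Let $\F(\x)=\psi(\|\x\|)\hat\x$, where
\[
\psi(u)=\kappa^{-1}u+(1-\kappa^{-1})\min\{u,\sqrt n\}.
\]
The slopes of $\psi$ lie in $[\kappa^{-1},1]$, so $\F\in\mathcal F_n(\kappa)$ by \eqref{eq:polar}. Since $\F$ is odd, the optimal bias is zero. Condition on $\W$ and $U$, and put $u=\rho\|\W U\|$. Let $u'=\rho'\|\W U\|$ for an independent copy $\rho'$ of $\rho$. The conditional error of any linear map is at least
\[
\min_{a\in\R}\E(a\psi(u)-u)^2=\frac{\E\big(u\psi(u')-u'\psi(u)\big)^2}{2\,\E\psi(u)^2}.
\]
If $\|\W U\|\ge\sqrt n$ and $\rho,\rho'\ge1$, then $u\psi(u')-u'\psi(u)=(1-\kappa^{-1})\sqrt n\,(u-u')$. Also $\E\psi(u)^2\le\|\W U\|^2$. Hence
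\[
\RI_k(\F)\ge\tfrac12(1-\kappa^{-1})^2\;\mathbb P(\|g\|\ge\sqrt n)\;\E\big[(\rho-\rho')^2\mathbf 1_{\{\rho,\rho'\ge1\}}\big]\ge\frac ck .
\]
For the last inequality, the probability and $k$ times the expectation are positive for all $n$ and $k$, and they have positive lower limits by the central limit theorem.

\emph{Step 2: a feature map without low odd degrees.} From now on assume $k^{q+2}\ge n$. Let $j=2q+1$ and $\ell=4q+8$, so that $k^\ell\ge n^4$. Take $\theta$ from \Cref{lem:critical}(b), or $\theta=0$ if $q=0$. Choose $\epsilon\in(0,1)$ with $(1-\epsilon)^{3/2}/(1+\epsilon)\ge\kappa_q/\kappa$, and set
\[
a_2=\frac{(1-\epsilon)\theta}2,\qquad a_j=\frac{(1-\epsilon)(1-\theta)}j,\qquad a_\ell=\frac\epsilon\ell,\qquad
\Phi(\x)=\big(\sqrt{a_d}\,\|\x\|\,\hat\x^{\otimes d}\big)_{d\in\{2,j,\ell\}} .
\]
The function $H=\sum_dd\,a_dh_d$ takes values in $[(1-\epsilon)\kappa_q^{-2},1]$ on $[-1,1]$. Expanding the square gives
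\[
\|\Phi(\x)-\Phi(\y)\|^2=H(0)\,(\|\x\|-\|\y\|)^2+2H(t)\,\|\x\|\|\y\|(1-t).
\]
By \eqref{eq:polar}, $\Phi$ multiplies every distance by a factor between $\sqrt{1-\epsilon}/\kappa_q$ and $1$.

\emph{Step 3: compression to $O(n)$ outputs.} Suppose $\|\x\|\ge\|\y\|$. Then $\|\y\|\|\hat\x-\hat\y\|\le\|\x-\y\|$ by \eqref{eq:polar}. By telescoping,
\[
\|\x\|\hat\x^{\otimes d}-\|\y\|\hat\y^{\otimes d}=(\|\x\|-\|\y\|)\hat\x^{\otimes d}+\|\y\|(\hat\x^{\otimes d}-\hat\y^{\otimes d})
\]
is a sum of $d+1$ rank-one tensors, each of norm at most $\|\x-\y\|$. The largest inner product of a standard Gaussian $d$-tensor with a unit rank-one tensor has mean at most $C_d\sqrt n$ \cite{tomioka}. The set $T$ of normalized differences $\Phi(\x)-\Phi(\y)$ therefore has $\omega(T)\le C\sqrt n$.

Let $\G$ be a Gaussian matrix with $m=Mn$ rows, independent of $\W$ and $Z$. Call $\G$ \emph{good} if $\|\G\mathbf v\|/\sqrt m\in[1-\epsilon,1+\epsilon]$ for all $\mathbf v\in T$. For a large enough integer $M=M(\kappa,q)$, \Cref{th:gordon} shows that $\G$ is good with probability at least $1-2e^{-n}$. In that case $\G\Phi/((1+\epsilon)\sqrt m)$ belongs to $\mathcal F_n(\kappa)$. Rescaling does not change the noiseless inverse risk, so we work with $Y=\G\Phi(X)/\sqrt m$.

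\emph{Step 4: the nonlinear part fills every output direction.} Let $X'=\W Z'$ for an independent copy $Z'$ of $Z$, and let $t=\langle\hat X,\hat X'\rangle$. We claim that
\begin{equation}\label{eq:cosine}
\E\big[\|X\|^a\|X'\|^a|t|^d\big]\le Cn^ak^{-d/2}\qquad(a\in\{1,2\},\ 1\le d\le2\ell).
\end{equation}
Indeed, $|t|\,\|\W U'\|\le|\langle U,U'\rangle|\,\|\W U\|+|\zeta|$ with $\zeta\sim\mathcal N(0,1)$, and $\|\W U'\|\ge\sqrt n/2$ outside an event of probability at most $2e^{-cn}$. Since $k\le n$, every fixed $L^b$ norm of $t$ is $O(k^{-1/2})$. The Cauchy--Schwarz inequality gives \eqref{eq:cosine}.

Given $\W$, write $\Phi(X)=\bm\mu+\mathbf TX+\Xi$, where $\Xi$ is centered and uncorrelated with $X$. Let $\mathbf C$ be the covariance of $\Xi$. The degree-$\ell$ block of $\Phi$ is even, and hence uncorrelated with $X$. The corresponding principal block $\mathbf C_\ell$ of $\mathbf C$ is therefore $a_\ell$ times the covariance of $\|X\|\hat X^{\otimes\ell}$. Put
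\[
V=\E[\|X\|^2\mid\W]=\|\W\|_{\mathrm F}^2/k,\qquad\delta=\E\big[\|X\|\|X'\|\,t^\ell\mid\W\big].
\]
Then $\tr\mathbf C_\ell=a_\ell(V-\delta)$, $\E V=n$, and $\Var V=2n/k$. A covariance is dominated by the second moment, so \eqref{eq:cosine} and $k^\ell\ge n^4$ give
\[
\E\delta\le C/n,\qquad\E\|\mathbf C_\ell\|_{\mathrm F}^2\le\E\big[\|X\|^2\|X'\|^2t^{2\ell}\big]\le C/n^2 .
\]
Let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of $\mathbf C_\ell$. By interlacing, the $i$-th largest eigenvalue of $\mathbf C$ is at least $\beta_i$. The images $g_i$ under $\G$ of the ordered orthonormal eigenvectors of $\mathbf C$ are independent standard Gaussian vectors given $\W$. Thus
\[
\G\mathbf C\G^\top\succeq\mathbf Q:=\sum_i\beta_i\,g_ig_i^\top,\qquad
\E\|\mathbf Q-(\tr\mathbf C_\ell)\mathbf I_m\|_{\mathrm F}^2=m(m+1)\,\E\|\mathbf C_\ell\|_{\mathrm F}^2\le C .
\]
Let $\Omega$ be the event that $\G$ is good, $V\ge n/2$, $\delta\le n/4$, and $\|\mathbf Q-(\tr\mathbf C_\ell)\mathbf I_m\|\le a_\ell n/8$. The inequalities of Markov and Chebyshev give $\mathbb P(\Omega^c)\le C/n$. On $\Omega$, the covariance of $\G\Xi/\sqrt m$ is at least $\tau\mathbf I_m$, where $\tau=a_\ell/(8M)$.

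\emph{Step 5: the signal is too weak to separate.} Fix $(\W,\G)\in\Omega$, and let $R$ be the smallest conditional risk, attained by $(\A,\mathbf b)$. Put $\Delta=X-\A\G\mathbf TX/\sqrt m$. By Step 4,
\[
R\ge\E_Z\|\Delta\|^2+\tau\|\A\|_{\mathrm F}^2,\qquad
V=\E_Z\langle\Delta,X\rangle+\tr(\A\mathbf S_{XY}^\top).
\]
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:cs}
V\le\sqrt R\,\sqrt{V+\|\mathbf S_{XY}\|_{\mathrm F}^2/\tau}\qquad\text{on }\Omega .
\end{equation}
Average $\|\mathbf S_{XY}\|_{\mathrm F}^2$ over all $\G$ and $\W$. The even degrees cancel under $X'\mapsto-X'$, and \eqref{eq:cosine} gives
\[
\E\|\mathbf S_{XY}\|_{\mathrm F}^2=\E\big[\langle X,X'\rangle\langle\Phi(X),\Phi(X')\rangle\big]=a_j\,\E\big[\|X\|^2\|X'\|^2t^{j+1}\big]\le\frac{Cn^2}{k^{q+1}} .
\]
Also, $\E[V\mathbf 1_\Omega]\ge n-n\mathbb P(\Omega^c)-\sqrt{\mathbb P(\Omega^c)\Var V}\ge n-C$. Integrating \eqref{eq:cs} over $\Omega$ and applying the Cauchy--Schwarz inequality once more, we find for $n>C$ that
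\[
\E[R\,\mathbf 1_\Omega]\ge\frac{(n-C)^2}{n+Cn^2/k^{q+1}} .
\]
Hence $\E_{\W}R$ is at least this large for some good $\G$. This proves \eqref{eq:failure}, which is trivial for $n\le C$.

To finish, if $k^{q+2}<n$ or $n\le2C$, then $\min\{1,1/k+k^{q+1}/n\}=O(1/k)$ and Step 1 applies. Otherwise $k^{q+1}/n\ge1/k$, and \eqref{eq:failure} gives the claimed order.
\end{proof}

\section{Examples}\label{examples}
We illustrate the results with two analytic examples in the Gaussian factor model.

\subsection{Time Evolution}
Let $\F$ be the time-$T$ map of $\dot\x=\mathbf f(\x)$, where $\mathbf f$ is Lipschitz and
\[
a\|\x-\y\|^2\le\langle\mathbf f(\x)-\mathbf f(\y),\x-\y\rangle\le b\|\x-\y\|^2 .
\]
By Gr\"onwall's inequality, $e^{-bT}\F\in\mathcal F_n(e^{(b-a)T})$. Skew-symmetric linear terms, such as energy-conserving wave propagation and rotation, do not affect $a$ or $b$. For fixed $(b-a)T<\log2$, the inverse baseline recovers the initial condition from the noiseless final state with relative risk $O(1/k+k/n)$. For any larger fixed value, the risk still vanishes in a range $1\ll k\ll n^{1/(q+1)}$.

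\subsection{Nonlinear Phase Rotation}
Let $n$ be even, identify $\R^n$ with $\mathbb C^{n/2}$, and let $\F(\x)_i=x_i|x_i|^{2\mathrm iy}$ for a fixed $y>0$. Such spiral maps are classical examples of bi-Lipschitz maps that are far from affine. This one is a norm-preserving bijection, and in polar frames each block of its Jacobian is a fixed shear. Its Lipschitz constant therefore depends only on $y$, and our theorems apply after rescaling.

Since $|g_i|^2/2$ is exponentially distributed, the linear component $\F_1$ is multiplication by $2^{\mathrm iy}\Gamma(2+\mathrm iy)$. By \Cref{th:fwd}, the noiseless forward baseline explains a fraction
\[
|\Gamma(2+\mathrm iy)|^2+O(k^{-1/2})=\frac{\pi y(1+y^2)}{\sinh\pi y}+O(k^{-1/2})
\]
of the output energy. For $y=3$ the leading term is about $1.5\%$. By \Cref{th:inv} with $j=1$, the inverse baseline for the same data explains a fraction $1-O(1/k+k/n)$ of the input energy.

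\section{Discussion and Conclusions}\label{conclusion}
The forward and inverse baselines have parallel formulas, but on nonlinear problems they measure different things. The forward risk measures the nonlinearity of the process. The inverse risk can be small merely because the data are rank-deficient and the process is well conditioned. A good linear inverse is therefore not, by itself, evidence of nearly linear physics. \Cref{th:main} gives the order of rank deficiency that forces this outcome.

The results have limits. They concern population risks for data in random position, and the constants are not optimized. The shallow water experiment of \cite{delise} uses structured initial conditions and a map that we do not know to be globally bi-Lipschitz. We have identified a mechanism that can produce such an outcome, but we have not shown that it is the one at work there.

Two questions remain open. At $\kappa=\kappa_q$ with $q\ge1$, our bounds place the worst-case risk between the two neighboring rates without deciding between them. Also, the hardest processes have $m$ equal to a constant multiple of $n$. For bijections of $\R^n$ our upper bounds apply, but the jumps may occur at larger condition numbers.

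\begin{thebibliography}{99}
\bibitem{delise} A. DeLise, K. Loh, K. Patel, M. Teague, A. Arnold, and M. Chung. Optimal linear baseline models for scientific machine learning. arXiv:2508.05831, 2025.
\bibitem{izenman} A. J. Izenman. Reduced-rank regression for the multivariate linear model. \emph{J. Multivariate Anal.} 5, 1975.
\bibitem{friedland} S. Friedland and A. Torokhti. Generalized rank-constrained matrix approximations. \emph{SIAM J. Matrix Anal. Appl.} 29, 2007.
\bibitem{brillinger} D. R. Brillinger. A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}, Wadsworth, 1982.
\bibitem{pvy} Y. Plan, R. Vershynin, and E. Yudovina. High-dimensional estimation with geometric constraints. \emph{Inf. Inference} 6, 2017. arXiv:1404.3749.
\bibitem{genzel} M. Genzel and A. Stollenwerk. A unified approach to uniform signal recovery from non-linear observations. arXiv:2009.09185, 2020.
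\bibitem{thrampoulidis} C. Thrampoulidis and A. S. Rawat. Lifting high-dimensional nonlinear models with Gaussian regressors. arXiv:1712.03638, 2017.
\bibitem{bgj} G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem{damian} A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. \emph{COLT}, 2024.
\bibitem{hopkins} S. B. Hopkins, T. Schramm, J. Shi, and D. Steurer. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. \emph{STOC}, 2016.
\bibitem{mei} S. Mei, T. Misiakiewicz, and A. Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. \emph{Appl. Comput. Harmon. Anal.} 59, 2022.
\bibitem{giannakis} G. B. Giannakis and E. Serpedin. Linear multichannel blind equalizers of nonlinear FIR Volterra channels. \emph{IEEE Trans. Signal Process.} 45, 1997.
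\bibitem{pisier} G. Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
\bibitem{schoenberg} I. J. Schoenberg. Positive definite functions on spheres. \emph{Duke Math. J.} 9, 1942.
\bibitem{delsarte} P. Delsarte, J. M. Goethals, and J. J. Seidel. Spherical codes and designs. \emph{Geom. Dedicata} 6, 1977.
\bibitem{baraniuk} R. G. Baraniuk and M. B. Wakin. Random projections of smooth manifolds. \emph{Found. Comput. Math.} 9, 2009.
\bibitem{fyodorov} Y. V. Fyodorov. A spin glass model for reconstructing nonlinearly encrypted signals corrupted by noise. \emph{J. Stat. Phys.} 175, 2019.
\bibitem{bereyhi} A. Bereyhi, B. Loureiro, F. Krzakala, R. R. M\"uller, and H. Schulz-Baldes. Bayesian inference with nonlinear generative models: comments on secure learning. arXiv:2201.09986, 2022.
\bibitem{janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
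\bibitem{gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, 1988.
\bibitem{liaw} C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169, 2017.
\bibitem{tomioka} R. Tomioka and T. Suzuki. Spectral norm of random tensors. arXiv:1407.1870, 2014.
\end{thebibliography}

\end{document}
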